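\documentclass[twoside,11pt]{article}

\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{amssymb,amsmath}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newenvironment{proof}{{\em Proof:} \ \ }{\begin{flushright}$\Box$\end{flushright}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gr}{\mathcal{G}}

\begin{document}

\title{RASP: A Randomised Control/Learning Algorithm\\ with Dimension-Free Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An unknown, unstable and only approximately linear plant is to be stabilised along a single trajectory, under adversarial disturbances. Chen, Ghai, Hazan and Megretski gave an efficient controller for fully actuated plants with $d$ states, which tolerates a relative model error of order $1/\sqrt d$. They asked whether general plants can be controlled efficiently, with a tolerance that is optimal and independent of the dimension. The known method with such a tolerance is an exhaustive search, whose gain is doubly exponential in the dimension.

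This paper gives a positive answer, up to an absolute constant, when the model error is Lipschitz. The algorithm, called RAndomised Stabilisation by Probing (RASP), runs in polynomial time and sees only outputs. If some linear controller has stability margin $1/\gamma$ on the linear model, RASP tolerates nonlinear, dynamic and time-varying errors with Lipschitz constant $c/\gamma$, whatever the order of the plant and the number $n$ of its inputs and outputs. For fixed margin and settling time, its gain is $\exp(O(n^2\log n))$ with high probability. The tolerance is optimal up to the constant $c$, and the exponent is optimal up to logarithms. Without randomisation, or without the Lipschitz condition, a doubly exponential gain is unavoidable.
\end{abstract}

\section{Introduction}

A controller that learns has to keep the plant under control while it collects its data. Moreover, the linear model it learns is never exact, and small model errors are known to destabilise classical adaptive schemes \cite{rohrs}. This paper is concerned with how much model error an efficient learner can survive.

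We use the following terms. The {\em plant} maps $m$ inputs to $p$ outputs, and $n=m+p$ is its {\em dimension}. It differs from an unknown linear model in two ways. The {\em misspecification} depends on the signals in the loop, and has size $h$ relative to them. The {\em disturbance} is an external signal chosen by an adversary. The {\em gain} of a controller is the ratio between the $\ell_2$ norm of all inputs and outputs, those spent on learning included, and the $\ell_2$ norm of the disturbance. Its {\em robustness} is the value of $h$ up to which the gain bound holds. A controller that knows the linear model, and has stability margin $1/\gamma$ on it, tolerates every $h<1/\gamma$ \cite{georgiou,glover}. This is our benchmark.

Earlier work falls into three groups. The first searches through candidate controllers. Cusumano and Poolla \cite{cusumano} obtain constant robustness in this way, but the search takes exponential time and the gain bound is doubly exponential in the dimension (see \cite{cghm}). The second identifies the plant with large deterministic inputs and then commits to a controller. Chen and Hazan \cite{chenhazan} do so for exactly linear, controllable plants with an observed state, and show that an exponential cost is necessary. Chen, Ghai, Hazan and Megretski \cite{cghm} allow misspecification. For {\em fully actuated} plants, with $d$ observed states and an invertible input matrix, they obtain robustness $1/(12\sqrt d)$ and gain $2^{\tilde O(d)}$. The third group improves a controller in small steps, by widening its bandwidth \cite{windsurfer} or by annealing a discount factor \cite{lamperski,perdomo}. These results do not bound the gain along one adversarially disturbed trajectory.

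The authors of \cite{cghm} name the underactuated case as their most important open question. They ask whether efficient and optimally robust algorithms exist, and whether the robustness can be independent of the dimension. They also ask about partial observation, degenerate input matrices and misspecified inputs. The model of this paper includes all these features, and the answers are as follows.
\begin{itemize}
\item If the misspecification is $h$-{\em Lipschitz}, a randomised polynomial-time controller tolerates $h=c/\gamma$, where $c>0$ is an absolute constant. With probability $1-\delta$ its gain is at most
\[
\exp\big(n^2\log n\cdot\mathrm{poly}(\gamma,\tau)\cdot\log(2/\delta)\big),
\]
where $\tau$ is the settling time of the benchmark loop (Theorem \ref{thm.main}). The order of the plant plays no role, and may be infinite.
\item No controller tolerates $h=400/\gamma$ on all such plants. For constant $h$, no controller has a gain below $\exp(\Omega(n^2/\log^2n))$ (Theorems \ref{thm.margin} and \ref{thm.gain}).
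\item Deterministic controllers have gain $\exp(\exp(\Omega(h^2n)))$ on the same class. So do randomised ones if the misspecification is only bounded in size, as it is in \cite{cghm} (Theorem \ref{thm.needle}).
\end{itemize}
The first item is the main result. The last explains why it needs a stronger assumption on the misspecification than \cite{cghm}, and why its guarantee is probabilistic. Algorithm \ref{alg.protocol} gives the protocol. There are no resets, and no stabilising controller is supplied.

\begin{algorithm}
\caption{Black-box control}
\label{alg.protocol}
\begin{algorithmic}
\STATE A linear model $P$ and a misspecification $\Delta$ are fixed and hidden.
\FOR {$t=0,1,\dots$}
\STATE (1) The adversary, who has seen everything so far, picks $f_t\in\R^n$.
\STATE (2) The controller receives the output $y_t\in\R^p$.
\STATE (3) The controller picks the input $u_t\in\R^m$, possibly at random.
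\ENDFOR
\end{algorithmic}
\end{algorithm}

Randomisation helps for the following reason. An error of size $h$ in each of $n$ measured directions can add up to $h\sqrt n$ in operator norm. Correlating with a Gaussian probe measures the {\em average Jacobian} of the error instead, and this has operator norm at most $h$. The principle is classical \cite{bussgang,pintelon}, but it applies only to a loop that is already stable. We therefore learn under an exponential discount which makes the loop stable, and remove the discount gradually, an idea taken from \cite{lamperski,perdomo}. Every step has to extrapolate from estimates whose bias is a constant fraction of the margin, and this bias must not accumulate. The main new ingredient is a convex design step with this property.

Section 2 presents and analyses the algorithm. Section 3 proves the lower bounds, all on one family of plants, and Section 4 concludes.

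\section{RASP: RAndomised Stabilisation by Probing}

Write $z_t=(u_t,y_t)\in\R^n$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the $\ell_2$ norm of a signal, or the operator norm of a matrix. The segment $(z_0,\dots,z_T)$ is written $z_{0:T}$. A causal linear time-invariant map is a formal power series $X=\sum_{k\ge0}X_k\zeta^k$ in the delay $\zeta$, with real matrix coefficients. Put $\|X\|_r=\sup_{|\zeta|<r}\|X(\zeta)\|$, which is infinite if the series diverges in that disc. We use two standard facts: $\|X_k\|\le r^{-k}\|X\|_r$, and every lower triangular block Toeplitz matrix with blocks $r^kX_k$ has norm at most $\|X\|_r$.

The linear model is a $p\times m$ series $P$ with $P_0=0$. Its {\em graph} is the set of signals $\Gr=\{(u,Pu)\}$. The plant obeys
\begin{equation}
 z-\Delta(z)-f\in\Gr ,
 \label{eq.plant}
\end{equation}
so that both inputs and outputs are perturbed. The misspecification satisfies
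\begin{equation}
 \Delta(0)=0,\qquad
 \|\Delta(z)_{0:T}-\Delta(z')_{0:T}\|\le h\,\|z_{0:T}-z'_{0:T}\|
 \quad\forall z,z',T .
 \label{eq.lip}
\end{equation}
The output part of $\Delta(z)_t$ may depend only on $z_{0:t-1}$, so that eq.~(\ref{eq.plant}) determines $y_t$ before $u_t$ is chosen. This is an incremental form of the gap uncertainty of Georgiou and Smith \cite{georgiou}. State-space plants are treated in Corollary \ref{cor.ss}.

For a linear controller $u=Ky$, the series
\[
 \Pi_K=\begin{bmatrix}I\\P\end{bmatrix}(I-KP)^{-1}\begin{bmatrix}I&-K\end{bmatrix}
\]
is the projection onto $\Gr$ along $\{(Ky,y)\}$. The {\em stability margin} of $K$ is $1/\|\Pi_K\|_1$. We assume that for some unknown $K_*$, the projection $\Pi_*=\Pi_{K_*}$ satisfies
\begin{equation}
 \|\Pi_*\|_\rho\le\gamma,\qquad \rho=1+1/\tau,\qquad \gamma,\tau\ge1 .
 \label{eq.bench}
\end{equation}
A stabilisable and detectable model of finite order satisfies this, for some $\tau$, whenever $1/\gamma$ is below its optimal margin. The learner knows only $m,p,\gamma$ and $\tau$.

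Throughout this section, eqs.~(\ref{eq.plant})--(\ref{eq.bench}) hold with
\begin{equation}
 h\le10^{-5}/\gamma .
 \label{eq.h}
\end{equation}
The parameters, which are not optimised, are
\begin{gather*}
 \theta=\frac1{200},\qquad \kappa=\frac\gamma\theta,\qquad \Gamma=2\kappa,\qquad
 \beta=\frac\theta\kappa,\qquad \epsilon=\frac\beta{8\Gamma},\qquad
 \frac1\eta=\left\lceil\frac{12\gamma\tau^2}\beta\right\rceil,\\
 L=\left\lceil2\tau\log\frac{\gamma\tau}\beta\right\rceil,\qquad
 H=\left\lceil\frac{\Gamma^2}{\eta^3\epsilon^2}\right\rceil,\qquad
 N=\left\lceil\frac{24\,\Gamma Hn}{\epsilon\eta}\right\rceil^2 .
\end{gather*}
Only $N$ depends on the dimension. Note that $h\Gamma\le0.004$ and $h\le0.4\beta$. A controller $K$ is called {\em good at radius $r$} if $\|\Pi_K\|_r\le\Gamma$ and $\|I-\Pi_K\|_r\le\Gamma$.

For $|\zeta|\le1$ the matrix $\Pi_*(\zeta)$ is idempotent. Its rank equals its trace, so it is $m$ by continuity from $\zeta=0$. Let $S(\zeta)$ be the orthogonal projector onto its range. This is the object to be learned. We will use that $\|S-S'\|=\|(I-S)S'\|$ for orthogonal projectors of equal rank.

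The analysis has three steps:
\begin{enumerate}
\item With a controller that is good at radius $r+\eta$, random probing recovers $S(\zeta)$ on the circle $|\zeta|=r$ to accuracy $\beta$ (Sections 2.1 and 2.2).
\item From these estimates, a convex program produces a controller that is good at radius $r+2\eta$, with the same $\Gamma$ (Section 2.3).
\item The zero controller is good at radius $2\eta$, so alternating the two steps reaches radius $1$ (Sections 2.4 and 2.5).
\end{enumerate}

\subsection{Experiments without resets}

Let $R_s=\|z_{0:s-1}\|$. The first lemma turns the past into an additional disturbance.

\begin{Lemma}
\label{lem.restart}
Assume $\|f\|\le F$, fix a time $s$, and put $z^s_t=z_{s+t}$. Then
\[
 z^s-\Delta^s(z^s)-f^s\in\Gr,\qquad \|f^s\|\le2\gamma(R_s+F),
\]
for a map $\Delta^s$ that is determined by $\Delta$ and $z_{0:s-1}$ and satisfies eq.~(\ref{eq.lip}). Moreover, $\|y_s\|\le2\gamma(R_s+F)$.
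\end{Lemma}
\begin{proof}
Split every signal as $x=x^-+x^+$, with $x^-$ supported before time $s$ and $x^+$ from time $s$ on. Define
\[
 \Delta^s(x)_t=\Delta(z_{0:s-1},x)_{s+t}-\Delta(z^-)_{s+t}.
\]
This map inherits eq.~(\ref{eq.lip}). The signal $w=z-\Delta(z)-f$ lies in $\Gr$, so $w=\Pi_*w^-+\Pi_*w^+$. By time invariance, $\Pi_*w^+$ is an element of $\Gr$ delayed by $s$ steps. The first claim therefore holds with $f^s_t=(f+\Delta(z^-)+\Pi_*w^-)_{s+t}$, and
\[
 \|f^s\|\le F+hR_s+\gamma\big((1+h)R_s+F\big)\le2\gamma(R_s+F).
\]
At time $0$, the output parts of $\Delta^s(z^s)$ and of any element of $\Gr$ vanish. Hence $\|y_s\|\le\|f^s\|$.
\end{proof}

As in \cite{chenhazan}, each probe is made large enough to dominate the past. An {\em experiment} with parameters $(K,r,q)$, where $0<r\le1$ and $q>0$, lasts $H$ steps. If it starts at time $s$, it draws a fresh standard Gaussian vector $\xi=(\xi_0,\dots,\xi_{H-1})\in\R^{Hn}$ and sets
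\[
 \sigma=2\gamma\sqrt N(R_s+q),\qquad (d^u_t,d^y_t)=\sigma r^{-t}\xi_t .
\]
For $t=0,\dots,H-1$ it plays $u_{s+t}$ and records $v_t$, where
\begin{equation}
 u_{s+t}=d^u_t+\sum_{k=0}^tK_k\,(y_{s+t-k}-d^y_{t-k}),\qquad v_t=\frac{r^t}\sigma\,z_{s+t}.
 \label{eq.exp}
\end{equation}
From $N$ consecutive experiments we form the $Hn\times Hn$ matrix
\begin{equation}
 \hat J=\frac1N\sum_{i=1}^Nv^{(i)}(\xi^{(i)})^{\top}.
 \label{eq.J}
\end{equation}
Let $U$ be the $Hn\times Hn$ lower triangular block Toeplitz matrix with blocks $r^k(\Pi_K)_k$, and let $h'=h/(1-h\Gamma)$.

\begin{Lemma}
\label{lem.average}
Assume that $K$ is good at radius $r$ and that $\|f\|\le q$ surely. Given the past, with probability at least $1-\eta/4$ there is a real matrix $C$ such that
\begin{equation}
 \|\hat J-U-(I-U)C\|\le\epsilon,\qquad \|Cx\|\le h'\|Ux\|\quad\forall x\in\C^{Hn}.
 \label{eq.C}
\end{equation}
\end{Lemma}
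\begin{proof}
Consider one experiment. Eq.~(\ref{eq.exp}) gives $\Pi_Kz^s=\Pi_Kd$ on its window, and Lemma \ref{lem.restart} gives $(I-\Pi_K)z^s=(I-\Pi_K)(\Delta^s(z^s)+f^s)$. Add these, and multiply time $t$ by $r^t/\sigma$:
\begin{equation}
 v=U\xi+(I-U)\big(D(v)+e\big),\qquad \|e\|\le1/\sqrt N .
 \label{eq.loop}
\end{equation}
Here $e$ is the rescaled $f^s$, and $D:\R^{Hn}\to\R^{Hn}$ is $\Delta^s$ in the rescaled coordinates. Since $r\le1$, the form $\sum_{t<H}r^{2t}\|x_t\|^2$ is a nonnegative combination of the forms $\|x_{0:T}\|^2$ with $T<H$. Thus $D$ is $h$-Lipschitz, and $D(0)=0$. It is determined before $\xi$ is drawn.

We have $\|U\|,\|I-U\|\le\Gamma$, so the right side of eq.~(\ref{eq.loop}) is a contraction in $v$ with factor $h\Gamma$. Let $v^\circ(\xi)$ be its fixed point for $e=0$. Then
\begin{equation}
 \|v-v^\circ(\xi)\|\le\frac{2\Gamma}{\sqrt N},\qquad
 \|v^\circ(\xi)\|\le2\Gamma\|\xi\|,\qquad
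 \|v^\circ(\xi+x)-v^\circ(\xi)\|\le\frac{\|Ux\|}{1-h\Gamma}.
 \label{eq.fix}
\end{equation}
Condition on the past and define $\psi(x)=\E\,D(v^\circ(\xi+x))$. The last inequality gives $\|\psi(x)-\psi(0)\|\le h'\|Ux\|$. Differentiating the Gaussian density under the integral shows that $\psi$ has Jacobian
\[
 C^{(i)}=\E\big[D(v^\circ(\xi))\,\xi^\top\big]
\]
at $0$, where $i$ is the index of the experiment. Hence $\|C^{(i)}x\|\le h'\|Ux\|$ for real $x$. Splitting into real and imaginary parts gives the same for complex $x$. The average $C=\frac1N\sum_iC^{(i)}$ inherits this bound.

The conditional mean of $v^\circ(\xi)\xi^\top$ is $U+(I-U)C^{(i)}$. Its squared Frobenius norm has conditional mean at most $4\Gamma^2\E\|\xi\|^4\le12\Gamma^2(Hn)^2$. The deviations from the conditional means are martingale differences, and so are orthogonal. With the first inequality of eq.~(\ref{eq.fix}), this gives
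\[
 \E\|\hat J-U-(I-U)C\|\le\frac{4\Gamma Hn+2\Gamma\sqrt{Hn}}{\sqrt N}\le\frac{\epsilon\eta}4 .
\]
Markov's inequality completes the proof.
\end{proof}

The dimension affects the sampling error, which is reduced by taking $N$ large. It does not affect the bound on the bias $C$.

\subsection{Learning the graph on a circle}

For $|\omega|=1$, let $\Omega_\omega:\C^n\to\C^{Hn}$ be the isometry $(\Omega_\omega x)_t=\omega^{-t}x/\sqrt H$. Let $\hat S_\omega$ be the orthogonal projector onto the $m$ leading left singular vectors of the averaged cross-periodogram $\Omega_\omega^*\hat J\Omega_\omega$.

\begin{Lemma}
\label{lem.graph}
Assume that $K$ is good at radius $r+\eta\le1$ and that eq.~(\ref{eq.C}) holds. Then $\|\hat S_\omega-S(r\omega)\|\le\beta$ whenever $|\omega|=1$.
\end{Lemma}
\begin{proof}
Abbreviate $\Omega=\Omega_\omega$, $\Pi=\Pi_K(r\omega)$ and $S=S(r\omega)$. The identities $\Pi_K\Pi_*=\Pi_*$ and $\Pi_*\Pi_K=\Pi_K$ show that $\Pi$ and $S$ have the same range.

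The $k$th block of $U$ has norm at most $\Gamma(r/(r+\eta))^k\le\Gamma(1-\eta)^k$. Block $t$ of $\Omega\Pi-U\Omega$ equals $H^{-1/2}\omega^{-t}\sum_{k>t}(\Pi_K)_k(r\omega)^k$, so its norm is at most $\Gamma(1-\eta)^{t+1}/(\eta\sqrt H)$. The squares of these bounds sum to at most $\Gamma^2/(H\eta^3)\le\epsilon^2$. The same computation, with time reversed, applies to $\Pi\Omega^*-\Omega^*U$. Thus
\begin{equation}
 \|U\Omega-\Omega\Pi\|\le\epsilon,\qquad\|\Omega^*U-\Pi\Omega^*\|\le\epsilon .
 \label{eq.eigen}
\end{equation}

Put $C_\omega=\Omega^*C\Omega$ and $Z=C_\omega S$. By eqs.~(\ref{eq.C}) and (\ref{eq.eigen}), $\|C\|\le h'\Gamma\le1$ and $\|C_\omega x\|\le h'(\|\Pi x\|+\epsilon\|x\|)$. Consequently
\[
 \|Z\|\le h'(1+\epsilon)\le1.01h,\qquad\|C_\omega(I-\Pi)\|\le\epsilon,\qquad C_\omega\Pi=Z\Pi .
\]
Define $\Pi'=\Pi+(I-\Pi)Z\Pi$. The matrix $\Omega^*\hat J\Omega$ is within $3\epsilon$ of $\Pi+(I-\Pi)C_\omega$, which is within $\Gamma\epsilon$ of $\Pi'$. So
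\begin{equation}
 \|\Omega^*\hat J\Omega-\Pi'\|\le2\Gamma\epsilon=\beta/4 .
 \label{eq.near}
\end{equation}

The matrix $\Pi'$ is idempotent with trace $m$. Let $S'$ be the orthogonal projector onto its range. This range consists of the vectors $x'=x+(I-\Pi)Zx$ with $Sx=x$. For those,
\[
 \|(I-S)x'\|=\|(I-S)Zx\|\le1.01h\|x\|,\qquad\|x'\|\ge(1-1.01h\Gamma)\|x\| .
\]
Hence $\|S-S'\|\le1.02h\le\beta/2$.

By eq.~(\ref{eq.near}), the $(m+1)$th singular value of $\Omega^*\hat J\Omega$ is at most $\beta/4$, so $\|(I-\hat S_\omega)\Pi'\|\le\beta/2$. Since $S'=\Pi'S'$, we get $\|\hat S_\omega-S'\|=\|(I-\hat S_\omega)S'\|\le\beta/2$.
\end{proof}

The loop can amplify the bias by a factor $\Gamma$, but the amplified term $\Pi Zx$ lies inside the range of $S$. This is why the subspace is learned to accuracy $O(h)$, apart from sampling error.

\subsection{From the graph to a better controller}

We would like to fit an analytic projection to the estimated subspaces. Being a projection is not a convex condition. However, after stretching the directions orthogonal to its range, $\Pi_*(\zeta)$ is close to the orthogonal projector $S(\zeta)$, and that is a convex condition.

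For an orthogonal projector $S$ let $W_S=S+\kappa(I-S)$, so that $\|W_S\|\le\kappa$ and $\|W_S^{-1}\|\le1$. Define
\[
 |X|_S=\|W_SXW_S^{-1}\|,\qquad\ell_S(X)=|X-S|_S=\|W_SXW_S^{-1}-S\| .
\]
The norm $|\cdot|_S$ is submultiplicative and within a factor $\kappa$ of $\|\cdot\|$.

\begin{Lemma}
\label{lem.stretch}
\begin{enumerate}
\item[(a)] $\ell_{S(\zeta)}(\Pi_*(\zeta))\le\theta$ for $|\zeta|\le1$.
\item[(b)] If $\|X-X'\|\le\beta$, then $\ell_S(X')\le\ell_S(X)+\theta$.
\item[(c)] If $\|S-S'\|\le\beta$ and $\ell_S(X)\le0.1$, then $\ell_{S'}(X)\le\ell_S(X)+3\theta$.
\end{enumerate}
\end{Lemma}
\begin{proof}
For (a), $S\Pi_*=\Pi_*$ and $\Pi_*S=S$ give $W_S\Pi_*W_S^{-1}-S=\Pi_*(I-S)/\kappa$. Part (b) holds as $\kappa\beta=\theta$. For (c), we have $\|W_S-W_{S'}\|\le\theta$, so both $V=W_{S'}W_S^{-1}$ and $V^{-1}$ are within $\theta$ of $I$. The matrix $\tilde X=W_SXW_S^{-1}$ has norm at most $1.1$. Therefore
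\[
 \ell_{S'}(X)=\|V\tilde XV^{-1}-S'\|\le1.1(2\theta+\theta^2)+\ell_S(X)+\beta\le\ell_S(X)+3\theta .
\]
\end{proof}

Let $\mathcal W$ be the set of roots of unity of order dividing $4/\eta$. The design step looks for a real $n\times n$ polynomial $Q=\sum_{k=0}^LQ_k\zeta^k$ such that
\begin{equation}
 Q_0=\begin{bmatrix}I_m&*\\0&0\end{bmatrix},\qquad
 \|Q_k\|\le2\gamma\rho^{-k}\ \ \forall k,\qquad
 \ell_{\hat S_\omega}(Q(r\omega))\le6\theta\ \ \forall\omega\in\mathcal W ,
 \label{eq.sdp}
\end{equation}
where the block $*$ is free. This is a semidefinite feasibility problem. Its solution is rounded to an exact projection by the usual spectral formula \cite{kato}:
\begin{equation}
 E=4(Q-Q^2),\qquad Y=\sum_{k\ge0}\binom{2k}k\frac{E^k}{4^k},\qquad
 \hat\Pi=\frac{I+(2Q-I)Y}2 .
 \label{eq.round}
\end{equation}
Since $Q_0^2=Q_0$, we have $E_0=0$. So $Y=(I-E)^{-1/2}$ is a well-defined formal series, and $\hat\Pi_0=Q_0$. With $[\hat\Pi_{uu}\ \ \hat\Pi_{uy}]$ denoting the first $m$ rows of $\hat\Pi$, the new controller is
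\begin{equation}
 K^+=-\hat\Pi_{uu}^{-1}\hat\Pi_{uy}.
 \label{eq.K}
\end{equation}

\begin{Lemma}
\label{lem.design}
Assume that $r+2\eta\le1$ and that $\|\hat S_\omega-S(r\omega)\|\le\beta$ for all $\omega\in\mathcal W$. Then eq.~(\ref{eq.sdp}) has a solution, which can be found with $\mathrm{poly}(n,\gamma,\tau)$ operations. For every solution, $K^+$ is good at radius $r+2\eta$.
\end{Lemma}
\begin{proof}
{\em Feasibility.} Let $Q^\star$ be the truncation of $\Pi_*$ at degree $L$. Its constant term has the required form, and $\|Q^\star_k\|\le\gamma\rho^{-k}$. On the unit disc it is within $\gamma\tau\rho^{-L}\le\beta$ of $\Pi_*$. Lemma \ref{lem.stretch} then gives $\ell_{\hat S_\omega}(Q^\star(r\omega))\le5\theta$. All inequalities thus hold with slack $1/\mathrm{poly}(\gamma,\tau)$. In the free coordinates, the feasible set contains a ball of inverse polynomial radius and lies in a ball of polynomial radius, so the ellipsoid method finds a point in it.

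{\em Extension to a larger circle.} Let $Q$ be any solution. On the unit disc, both $Q$ and $\Pi_*$ are Lipschitz with constant $2\gamma\sum_kk\rho^{-k}\le4\gamma\tau^2$. So is $S(\cdot)$, because
\[
 \|(I-S(\zeta'))S(\zeta)\|=\|(I-S(\zeta'))(\Pi_*(\zeta)-\Pi_*(\zeta'))S(\zeta)\| .
\]
Every $\zeta$ with $|\zeta|=r+2\eta$ lies within $3\eta$ of some $r\omega$ with $\omega\in\mathcal W$. Between these points, $Q$ and $S$ change by at most $12\gamma\tau^2\eta\le\beta$. Apply Lemma \ref{lem.stretch}(c) to pass from $\hat S_\omega$ to $S(r\omega)$ and on to $S(\zeta)$, and then apply part (b). This gives
\begin{equation}
 \ell_{S(\zeta)}(Q(\zeta))\le13\theta=0.065\qquad\mbox{for }|\zeta|=r+2\eta .
 \label{eq.outer}
\end{equation}

{\em Rounding.} Fix $\zeta$ on this circle and write $S=S(\zeta)$. The reflection $2S-I$ squares to $I$ and has $|2S-I|_S=1$. By eq.~(\ref{eq.outer}), $|(2Q-I)-(2S-I)|_S\le0.13$. Since $I-E=(2Q-I)^2$, we get $|E|_S\le0.26+0.13^2\le0.28$. Hence $\|E^k\|\le\kappa\,0.28^k$ on the circle, and inside it by the maximum principle. So the series for $Y$ converges uniformly on the closed disc of radius $r+2\eta$. As $Y$ commutes with $Q$ and $Y^2(I-E)=I$, we have $\hat\Pi^2=\hat\Pi$. On the circle, $|Y-I|_S\le0.72^{-1/2}-1\le0.18$, and so
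\begin{equation}
 \ell_S(\hat\Pi)\le\tfrac12(0.13+1.13\cdot0.18)\le0.17 .
 \label{eq.hat}
\end{equation}
Near $\zeta=0$, the matrix $\hat\Pi(\zeta)$ has rank $m$ and $\hat\Pi_{uu}(\zeta)$ is invertible. Its first $m$ rows therefore span its row space. By eq.~(\ref{eq.K}), $\hat\Pi$ annihilates every signal $(K^+y,y)$.

{\em Closing the loop.} On the circle, eq.~(\ref{eq.hat}) and Lemma \ref{lem.stretch}(a) give $|\Pi_*-\hat\Pi|_S\le0.175$. As before, the Neumann series of $(I-\Pi_*+\hat\Pi)^{-1}$ converges uniformly on the closed disc. Consider
\[
 X=\Pi_*(I-\Pi_*+\hat\Pi)^{-1}\hat\Pi .
\]
From $\hat\Pi\Pi_*=(I-\Pi_*+\hat\Pi)\Pi_*$ we get $X\Pi_*=\Pi_*$. So $X$ is the identity on $\Gr$ and vanishes on $\{(K^+y,y)\}$, which means that $X=\Pi_{K^+}$. On the circle,
\[
 |X|_S\le\frac{1.005\cdot1.17}{1-0.175}\le1.5 .
\]
By the maximum principle, $\|\Pi_{K^+}\|_{r+2\eta}\le1.5\kappa\le\Gamma-1$.
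\end{proof}

The previous controller does not appear in eq.~(\ref{eq.sdp}). Neither the bias nor the degree $L$ builds up from one radius to the next.

\subsection{Known disturbance level}

If a bound $q$ on $\|f\|$ is given, the two steps combine into Algorithm \ref{alg.known}. Put
\[
 \Lambda=9\gamma\Gamma N^2\eta^{-H},\qquad G=\Lambda^{N/\eta},
\]
so that $\log G\le n^2\log n\cdot\mathrm{poly}(\gamma,\tau)$.

\begin{algorithm}
\caption{RASP($q$)}
\label{alg.known}
\begin{algorithmic}
\STATE Initialise $K=0$.
\FOR {$r=\eta,2\eta,\dots,1-2\eta$}
\STATE (1) Run $N$ experiments with parameters $(K,r,q)$, and form $\hat J$.
\STATE (2) Compute $\hat S_\omega$ for all $\omega\in\mathcal W$.
\STATE (3) Solve eq.~(\ref{eq.sdp}). If a solution is found, replace $K$ by $K^+$.
\ENDFOR
\STATE From the current time $s$ on, play $u_{s+t}=\sum_{k=0}^tK_ky_{s+t-k}$.
\end{algorithmic}
\end{algorithm}

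\begin{Theorem}
\label{thm.known}
Let RASP($q$) start at a time $s_0$ with $R_{s_0}\le q$, and assume that $\|f\|\le q$ surely. Given the past, with probability at least $1/2$ the whole trajectory satisfies $\|z\|\le Gq$.
\end{Theorem}
\begin{proof}
The first block column of $\Pi_*$ gives $P=(\Pi_*)_{yu}(\Pi_*)_{uu}^{-1}$. At $\zeta=0$ these blocks equal $0$ and $I$. On $|\zeta|\le2\eta$ they move by at most $8\gamma\tau^2\eta\le1/2$. So $\|P\|_{2\eta}\le1$, and $K=0$ is good at radius $2\eta$.

Suppose that the iteration with radius $r$ starts with a controller that is good at radius $r+\eta$. By Lemmas \ref{lem.average}, \ref{lem.graph} and \ref{lem.design}, it ends with one that is good at radius $r+2\eta$, except with probability $\eta/4$. With probability at least $3/4$, all iterations succeed and the last controller is good at radius $1$. Also, $\Pr(\|\xi\|>N)\le Hn/N^2$, and there are fewer than $N/\eta$ experiments. So all probes satisfy $\|\xi\|\le N$, except with probability $Hn/(N\eta)\le1/4$.

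Assume both events. In each experiment, eq.~(\ref{eq.fix}) gives $\|v\|\le4\Gamma N$. The trajectory on its window then has norm at most $4\Gamma N\sigma\eta^{-H}$, so the experiment multiplies $R_s+q$ by at most $\Lambda$. After the last experiment, Lemma \ref{lem.restart} gives $z^s=(I-\Pi_K)(\Delta^s(z^s)+f^s)$. Hence for every $T$,
\[
 \|z^s_{0:T}\|\le\Gamma\big(h\|z^s_{0:T}\|+2\gamma(R_s+q)\big),
\]
and $\|z^s\|\le4\gamma\Gamma(R_s+q)$. Altogether, $\|z\|\le2q\Lambda^{N(1/\eta-2)+1}\le Gq$.
\end{proof}

\subsection{Unknown disturbance level}

Following \cite{cghm}, we guess $q$ and restart whenever the trajectory outgrows the guess. Such an alarm means that the guess was too small or that the run was unlucky. Algorithm \ref{alg.rasp} need not know which.

\begin{algorithm}
\caption{RASP}
\label{alg.rasp}
\begin{algorithmic}
\STATE Initialise $q=0$. Until the first alarm, the proposed input is $0$.
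\FOR {$t=0,1,\dots$}
\STATE (1) Receive $y_t$, and let the current run of RASP($q$) propose $u_t$.
\STATE (2) If this input keeps $\|z_{0:t}\|\le Gq$, play it.
\STATE (3) Otherwise raise an alarm: play $u_t=0$, set $q\leftarrow\max(Gq,\|z_{0:t}\|)$, and start a new run of RASP($q$) at time $t+1$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Running time is counted in exact real arithmetic, with Gaussian sampling and singular value decompositions as primitives.

\begin{Theorem}
\label{thm.main}
Assume eqs.~(\ref{eq.plant})--(\ref{eq.h}). Let the disturbance be chosen adaptively subject to $\|f\|\le F$, for a number $F>0$ that is not known to the controller. Then RASP satisfies
\[
 \Pr\big(\|z\|>(5\gamma G)^{j+1}F\big)\le2^{-j}\qquad\forall j=1,2,\dots
\]
In particular $\|z\|<\infty$ almost surely, and with probability at least $1-\delta$,
\[
 \|z\|\le\exp\big(n^2\log n\cdot\mathrm{poly}(\gamma,\tau)\cdot\log(2/\delta)\big)\,F .
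\]
Step $t$ takes $\mathrm{poly}(n,\gamma,\tau)+O(n^3t)$ operations.
\end{Theorem}
\begin{proof}
At the end of every step, $\|z_{0:t}\|\le Gq$ for the current $q$. At an alarm, Lemma \ref{lem.restart} gives $\|y_t\|\le2\gamma(Gq+F)$, so the new guess is at most $5\gamma G\max(q,F)$. The guesses increase. Therefore the $i$th run with a guess $q\ge F$ has $q\le(5\gamma G)^iF$.

Each such run starts with $R_s\le q$. Imagine that it ignores alarms, with the disturbance set to zero after the first one. This does not change whether an alarm occurs. By Theorem \ref{thm.known}, the run raises no alarm with conditional probability at least $1/2$. So with probability at least $1-2^{-j}$, at most $j$ such runs are started, and then $\|z\|\le G(5\gamma G)^jF$.

The estimates and eq.~(\ref{eq.sdp}) take polynomial time. The series $Y^{-1}$ has constant term $I$ and square $I-E$, so its coefficients follow one by one by comparing powers of $\zeta$. The rest of eqs.~(\ref{eq.round}) and (\ref{eq.K}) consists of products of series, and inverses of series with constant term $I$. Given the earlier coefficients, the $t$th coefficient of $K^+$ thus costs $O(n^3t)$ operations.
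\end{proof}

The theorem covers the state-space model of \cite{cghm}, with an arbitrary input matrix.

\begin{Corollary}
\label{cor.ss}
Let $y_t=x_t$, where $x_0=0$ and
\[
 x_{t+1}=Ax_t+Bu_t+\phi(z)_t+e_t,\qquad\|A\|,\|B\|\le M,\quad M\ge1 .
\]
Assume that some unknown matrix $K$ makes $A+BK$ stable, with $\ell_2$-gain at most $\gamma_0$ from $e$ to $z$ when $\phi=0$. Let $\phi$ satisfy eq.~(\ref{eq.lip}) with constant $10^{-6}/(M\gamma_0^2)$, and let $\|e\|\le F$. Then with probability at least $1-\delta$, RASP with $\gamma=7M\gamma_0$ and $\tau=2\gamma_0$ achieves
\[
 \|z\|\le\exp\big(n^2\log n\cdot\mathrm{poly}(M,\gamma_0)\cdot\log(2/\delta)\big)\,F .
\]
\end{Corollary}
\begin{proof}
The closed-loop map from $e$ to $z$ and the projection are given by
\[
 \Phi(\zeta)=\begin{bmatrix}K\\I\end{bmatrix}(\zeta^{-1}I-A-BK)^{-1},\qquad
 I-\Pi_K=\Phi(\zeta)\begin{bmatrix}-B&\zeta^{-1}I-A\end{bmatrix}.
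\]
Both are analytic at $0$, and $1\le\|\Phi\|_1\le\gamma_0$. If $1\le|\zeta|\le1+1/(2\gamma_0)$, then $\zeta^{-1}$ is within $1/(2\gamma_0)$ of the unit circle, where the resolvent has norm at most $\gamma_0$. A Neumann series shows that $\Phi$ is analytic there, with $\|\Phi(\zeta)\|\le2\gamma_0$. So $\|\Pi_K(\zeta)\|\le1+6M\gamma_0$ on this annulus, and eq.~(\ref{eq.bench}) follows from the maximum principle.

By linearity, $z-\Phi\phi(z)-\Phi e\in\Gr$. The map $\Delta=\Phi\phi$ is strictly causal and satisfies eq.~(\ref{eq.lip}) with $h=10^{-6}/(M\gamma_0)\le10^{-5}/\gamma$. Apply Theorem \ref{thm.main} with $\|f\|=\|\Phi e\|\le\gamma_0F$.
\end{proof}

The tolerance in Corollary \ref{cor.ss} is free of the dimension, but it depends on $M$. The tolerance $1/(12\sqrt d)$ of \cite{cghm} for fully actuated plants does not.

\section{Case study: one unstable mode}

This section examines how far Theorem \ref{thm.main} could be improved. One unstable mode, actuated along a hidden direction, suffices for all the lower bounds. They hold regardless of computing power.

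\subsection{Case study: Setup}

For $\lambda\ge1$, a nonzero $a\in\R^m$ and functions $\phi_t:\R^m\to\R$ with $\phi_t(0)=0$, let
\begin{equation}
 y_0=1,\qquad y_{t+1}=\lambda y_t+a^\top u_t+\phi_t(u_t).
 \label{eq.case}
\end{equation}
Put $K_*=-\lambda a/\|a\|^2$. Then eq.~(\ref{eq.case}) is eq.~(\ref{eq.plant}) with
\[
 P=\frac{\zeta a^\top}{1-\lambda\zeta},\qquad
 \Delta(z)_t=\Big(-\frac{a\,\phi_t(u_t)}{\|a\|^2},\,0\Big),\qquad
 f_0=(K_*,1),\qquad f_t=0\ \ (t>0).
\]
Eq.~(\ref{eq.lip}) holds if every $\phi_t$ is $h\|a\|$-Lipschitz. Since
\[
 I-\Pi_*=\begin{bmatrix}K_*\\1\end{bmatrix}\begin{bmatrix}-\zeta a^\top&1-\lambda\zeta\end{bmatrix},
\]
eq.~(\ref{eq.bench}) holds with $\tau=1$ and any
\begin{equation}
 \gamma\ge1+\sqrt{1+\lambda^2/\|a\|^2}\,\big(2\|a\|+2\lambda+1\big).
 \label{eq.casegamma}
\end{equation}
Call the plant {\em standard} if $\lambda=64$ and $1/2\le\|a\|\le2$. Standard plants have $\|f\|\le129$, and one can take $\gamma=2\cdot10^4$ for them in every dimension.

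\subsection{Case study: Lower bounds}

The first bound concerns the tolerance. It is an instance of the uncertainty threshold principle \cite{athans,ranade}.

\begin{Theorem}
\label{thm.margin}
Let $\gamma\ge400$, $h=400/\gamma$, $m=1$ and $a=\lambda=\gamma/6$, so that eq.~(\ref{eq.casegamma}) holds. For every randomised controller, even one that knows $P$, there is a misspecification satisfying eq.~(\ref{eq.lip}) under which $|y_t|\to\infty$ almost surely.
\end{Theorem}
\begin{proof}
Take $\phi_t(u)=\lambda h\nu_tu$, with $\nu_t$ independent and uniform on $[-1,1]$. Almost surely $y_t\ne0$. With $k=u_t/y_t$, we have $y_{t+1}=\lambda y_tX$ where $X=1+k(1+h\nu_t)$. Condition on the past and on $u_t$. If $|k|\le1/4$, then $|X|\ge1/2$. Otherwise $X$ is uniform on an interval of length at least $h/2$. In both cases $\E|X|^{-1/2}\le4/\sqrt h$.

As $\lambda h\ge64$, it follows that $\E|y_t|^{-1/2}\le2^{-t}$. So $\sum_t|y_t|^{-1/2}$ is almost surely finite. By Fubini's theorem, the same holds for some fixed sequence $(\nu_t)$.
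\end{proof}

The second bound concerns the exponent $n^2$. It rests on the slow contraction of a Gaussian posterior, as in lower bounds for linear bandits \cite{rusme}.

\begin{Theorem}
\label{thm.gain}
Fix $h\in(0,1)$ and let $m$ be large enough. For every randomised controller there is a standard plant satisfying eq.~(\ref{eq.lip}) on which $|y_T|\ge2^T$ with probability at least $1/2$, where $T=\Theta(h^4m^2/\log^2m)$.
\end{Theorem}
\begin{proof}
Let $\alpha=h/(6\sqrt{\log m})$ and $T=\lfloor\alpha^4m^2/10\rfloor$. Draw $a\sim\mathcal N(0,I/m)$ and independent standard Gaussians $\nu_t$. Set $\phi_t(u)=\alpha\nu_t\|u\|$ for $t<T$, and $\phi_t=0$ afterwards. With probability $1-o(1)$, we have $1/2\le\|a\|\le2$ and $\max_{t<T}|\nu_t|\le3\sqrt{\log m}$. Such a draw is standard and satisfies eq.~(\ref{eq.lip}).

Given the controller's coins and $y_{0:t}$, the vector $a$ is Gaussian with some mean $\mu_t$ and covariance $\Sigma_t\preceq I/m$. The means form a martingale with $\mu_0=0$. An increment vanishes if $u_t=0$, and otherwise has conditional second moment
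\[
 \frac{\|\Sigma_tu_t\|^2}{u_t^\top\Sigma_tu_t+\alpha^2\|u_t\|^2}\le\frac1{\alpha^2m^2}.
\]
By Doob's inequality, the event $\mathcal E=\{\max_{t<T}\|\mu_t\|\le\alpha\}$ has probability at least $0.9$.

Under the same conditioning, $y_{t+1}$ is Gaussian with mean $\lambda y_t+\mu_t^\top u_t$ and standard deviation at least $\alpha\|u_t\|$. Let $b$ be the larger of the absolute mean and the standard deviation. If $\|\mu_t\|\le\alpha$, then $b\ge\lambda|y_t|/2$. The density of $y_{t+1}$ on $[-b/2,b/2]$ is at most $1/b$, so $\Pr(|y_{t+1}|\le xb)\le2x$ for all $x>0$. Hence, conditionally and when $\|\mu_t\|\le\alpha$,
\[
 \E|y_{t+1}|^{-1/2}\le b^{-1/2}\int_0^\infty\min(1,2x^{-2})\,dx=\sqrt{8/b}\le\tfrac12|y_t|^{-1/2}.
\]
It follows that $\E[|y_T|^{-1/2}1_{\mathcal E}]\le2^{-T}$, and so $\Pr(\mathcal E,\,|y_T|<2^T)\le2^{-T/2}$. With probability $0.9-o(1)$, the draw is admissible and $|y_T|\ge2^T$. Averaging over the draw gives a fixed plant as claimed.
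\end{proof}

The last bound shows that both ingredients of Theorem \ref{thm.main} are needed. It uses the hidden direction argument known from misspecified linear bandits \cite{du,lattimore}. We need the estimate
\begin{equation}
 \Pr\big(|a^\top x|>h\|x\|\big)\le2e^{-mh^2/2}
 \label{eq.cap}
\end{equation}
for fixed $x$ and $a$ uniform on the unit sphere \cite[Lemma 2.2]{ball}.

\begin{Theorem}
\label{thm.needle}
Let $h\in(0,1)$ and $T=\lfloor e^{mh^2/4}/4\rfloor\ge1$.
\begin{enumerate}
\item[(a)] For every deterministic controller there is a standard plant satisfying eq.~(\ref{eq.lip}), with $\phi_t=\phi$ independent of $t$, on which $y_T=64^T$.
\item[(b)] For every randomised controller there is a standard plant with $\|a\|=1$ and $|\phi_t(u)|\le h\|u\|$ on which $y_T=64^T$ with probability at least $1/2$.
\end{enumerate}
\end{Theorem}
\begin{proof}
Feed the controller the outputs $y_t=64^t$, and let $u_0,\dots,u_{T-1}$ be its inputs. Any plant with $a^\top u_t+\phi_t(u_t)=0$ for all $t<T$ reproduces this interaction.

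For (a), apply eq.~(\ref{eq.cap}) to all differences of the points $0,u_0,\dots,u_{T-1}$. Since $T(T+1)e^{-mh^2/2}<1$, there is a unit vector $a$ for which $u\mapsto-a^\top u$ is $h$-Lipschitz on these points. Let $\phi$ be an $h$-Lipschitz extension of this function to $\R^m$.

For (b), let $\phi_t(u)$ be $-a^\top u$ clipped to $[-h\|u\|,h\|u\|]$. Draw $a$ uniformly, independently of the controller's coins. By eq.~(\ref{eq.cap}), no clipping occurs before time $T$ with probability at least $1-2Te^{-mh^2/2}\ge1/2$. The same then holds for some fixed $a$.
\end{proof}

\subsection{Case study: Discussion}

For a small constant $h$ and sufficiently large constants $\gamma$ and $\tau$, the picture is as follows.
\begin{itemize}
\item (Randomised, Lipschitz) By Theorems \ref{thm.main} and \ref{thm.gain}, the best gain that can be guaranteed with probability $0.9$ is $\exp(\tilde\Theta(n^2))$. It is attained in polynomial time.
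\item (Deterministic) By Theorem \ref{thm.needle}(a), the gain is at least $\exp(\exp(\Omega(n)))$ on the same plants. Randomisation removes a full exponential.
\item (Bounded in size only) The misspecification in Theorem \ref{thm.needle}(b) satisfies $\|\Delta(z)_{0:T}\|\le h\|z_{0:T}\|$. It is a dead zone, which has slope one although its size is small, and it defeats randomised controllers too.
\end{itemize}
In \cite{cghm} the misspecification depends on the state only. Theorem \ref{thm.needle} holds there as well, with the same proof: add $m$ observed states $w_{t+1}=u_t$, and use $w_t$ in place of $u_t$ in eq.~(\ref{eq.case}).

\section{Conclusions}

An unknown plant with Lipschitz model error can be stabilised from its outputs, in polynomial time and along one trajectory, while retaining a constant fraction of the margin available to a controller that knows the linear model. Neither the dimension nor the order of the plant reduces this fraction. The price is a gain of $\exp(\tilde\Theta(n^2))$, and no controller can avoid it.

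Several questions remain. The constant $10^{-5}$ and the degree of the polynomial in $\gamma$ and $\tau$ are far from practical. The final controller is a power series, and we have not analysed implementations with bounded memory or finite precision. Lastly, the tolerance is optimal for the graph uncertainty of eq.~(\ref{eq.plant}). For the state-space uncertainty of Corollary \ref{cor.ss}, we do not know whether the order $1/(M\gamma_0^2)$ can be improved to $1/\gamma_0$.

\end{document}
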